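# THE RELAXATION TIME OF A DIFFUSION IDENTIFIED BY A RECURSIVE KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Banon identifies the drift of an ergodic scalar diffusion from a recursive kernel estimate of its invariant density, under a spectral gap condition. We ask whether the identified diffusion recovers the true gap. We assume constant noise, a Lipschitz drift with nonzero inward limits (possibly infinite) at $\pm\infty$, and an even unimodal bounded kernel of compact support. The bandwidth is nonincreasing, regularly varying with index in $(-1,0]$, and $o(1/\sqrt{\log t})$.

The identified gap converges in probability to the true gap if and only if the true spectrum is discrete. If the bandwidth decreases like a power of $t$, the identified gap has lower limit zero almost surely.

For drifts asymptotic to a power of $|x|$ we find the exact almost sure lower limit in the critical range of bandwidths. For the Ornstein–Uhlenbeck process and $h_t=\exp(-\kappa\sqrt{\log t}/\log\log t)$, almost sure convergence holds if and only if $\kappa\le\pi\sqrt2$.

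## 0) Introduction

A system is identified so that the model can be used in its place. The model should then return to equilibrium at the right speed. We examine this requirement for the procedure of [Banon 1976]. Let

$$dX_t=m(X_t)\,dt+dW_t, \tag{0-1}$$

with any initial law. (A constant noise coefficient is reduced to 1 by rescaling space.) The invariant density is $p\propto\exp(2\int m)$. Banon estimates it by

$$p_t(x)=\frac1{b_t}\int_0^tK\Big(\frac{x-X_u}{h_u}\Big)du,\qquad b_t=\int_0^th_u\,du, \tag{0-2}$$

and the drift by $m_t=p_t'/(2p_t)$. This is his estimate (4-3) with a single kernel and $\varepsilon=0$. With $\varepsilon>0$ and a compactly supported kernel, the estimated drift vanishes far away and the model has no equilibrium.

His proofs rest on condition $G_2$: the transition operator strictly contracts the centred functions of $L^2(p)$. For (0-1) the contraction factor at lag $u$ is $e^{-u/\tau}$, where $\tau=\tau(p)$ and

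$$\tau(\varphi)=\sup_{f\ \mathrm{Lipschitz}}\ \frac{\operatorname{Var}_\varphi f}{\frac12\int f'^2\varphi}.$$

We call $\tau$ the relaxation time; $1/\tau$ is the spectral gap. The identified diffusion has drift $m_t$ on the interval $\{p_t>0\}$ and is reflected at the ends if it reaches them. Its invariant density is $p_t$, so its relaxation time is

$$\tau_t=\tau(p_t).$$

We take this as the definition of $\tau_t$, which needs no differentiability of $K$. The question is whether $\tau_t\to\tau$. The following assumptions hold throughout.

$B_1$: $m$ is Lipschitz, and the limits $c_\pm=\lim_{x\to\pm\infty}\mp m(x)$ exist in $(0,\infty]$.

$B_2$: $K$ is an even bounded probability density, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$.

$B_3$: $h$ is positive, nonincreasing on $[0,\infty)$ and regularly varying with index $-\alpha$, where $0\le\alpha<1$. Moreover $h_t^2\log t\to0$.

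The limit condition in $B_1$ is that of Banon's Remark 4-1, and $B_2$ covers the two kernels he suggests.

Density and drift estimation for ergodic diffusions is now well understood; see [Banon and Nguyen 1981], [Dalalyan 2005], [van der Vaart and van Zanten 2005] and [Aeckerle-Willems and Strauch 2018]. Those results do not control $\tau_t$, which depends on ratios of values of $p_t$ out to the extremes of the path. The spectral estimates of [Gobet, Hoffmann and Reiss 2004] and [Chorowski and Trabs 2016] concern a compact interval, where this difficulty is absent.

The closest work we know is [Pillaud-Vivien et al. 2019]. There a regularized estimate of the Poincaré constant from independent samples is proved consistent under a compactness assumption. Also for independent samples, [Berry and Harlim 2016] show that low density regions disturb fixed bandwidth estimates of the generator, and [Divol 2026] proves spectral stability under doubling and Poincaré conditions. Here there is no regularization beyond the kernel, and we obtain conditions that are both necessary and sufficient.

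Section 1 treats $p_t$ away from the extremes. In section 2 we prove that $\tau_t\to\tau$ in probability if and only if $c_+=c_-=\infty$.

Almost sure convergence is governed by another phenomenon. Over levels that the path has crossed only once, the local time behaves like the squared modulus of a planar Brownian motion, and occasionally comes very close to zero. If the path then lingers beyond such a point, the identified model has a false trap. Section 3 measures these bottlenecks. In section 4 we deduce that $\limsup\tau_t=\infty$ whenever $\alpha>0$, and we compute $\limsup\tau_t$ for drifts asymptotic to a power.

## 1) The estimate away from the extremes of the path

By conditioning on $X_0$ and moving the origin, we may assume $X_0=0$. We argue on the right half-line; the left one is treated in the same way. Let $L_t(x)$ be the occupation density, $T_x$ the hitting time of $x$, and

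$$\bar X_t=\max_{u\le t}X_u,\quad S_t=b_tp_t,\quad K_g(x)=g^{-1}K(x/g),\quad s(x)=\int_0^x\frac{dy}{p(y)} .$$

We set $K_0*L=L$. We use Karamata's theorem, which gives $b_t\sim th_t/(1-\alpha)$, and Potter's bounds [Bingham, Goldie and Teugels 1987]. As $x\to\infty$,

$$p(x)s(x)\sim\frac1{2|m(x)|},\qquad \int_x^\infty p\sim\frac{p(x)}{2|m(x)|},\qquad m(x)^2\le C\log s(x). \tag{1-1}$$

The first two relations follow from l'Hôpital's rule. If $c_+<\infty$, compare with $1/p$ and $p$. If $c_+=\infty$, compare with $1/(|m|p)$ and $p/|m|$, using $m'/m^2\to0$. The first relation says $(\log s)'\sim2|m|$, and the third follows because $|(m^2)'|\le C|m|$. Note also that $m$ changes by a factor $1+o(1)$ over distances $O(1/|m|)$.

The spectrum is discrete if and only if $s(x)\int_x^\infty p\to0$, and likewise at $-\infty$ [Kac and Krein 1958]. By (1-1) this means $c_+=c_-=\infty$. These products are always bounded, so $\tau<\infty$ [Muckenhoupt 1972].

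Let $\rho(l)=\inf\{t:L_t(0)>l\,p(0)\}$. The process $s(X)$ is a time-changed Brownian motion whose local time at $s(x)$ is $L_t(x)/p(x)$. Hence the excursions from 0, indexed by $l$, form a Poisson process in which those reaching $x$ have rate $1/(2s(x))$. The second Ray–Knight theorem [Revuz and Yor 1999, Ch. XI] gives

$$L_{\rho(l)}(x)=l\,p(x)\,Q(s(x)/l),\quad x\ge0,\qquad\text{where } dQ=2\sqrt Q\,dB,\quad Q(0)=1. \tag{1-2}$$

In particular $E\rho(l)=l$, so $\rho(l)/l\to1$ a.s. The exponential martingale inequality gives, for $0<\epsilon<1$,

$$P\Big(\sup_{r\le1/N}|Q(r)-1|\ge\epsilon\Big)\le2e^{-\epsilon^2N/16}. \tag{1-3}$$

**Lemma 1-1** (local time). *Almost surely:*

*(i) $L_t(x)/(tp(x))\to1$ uniformly on $|s(x)|\le t/(\log\log t)^2$;*

*(ii) $\max_{u\le t}|s(X_u)|\le t(\log t)^2$ for large $t$.*

**Proof.** Fix $\lambda\in(1,2)$. Apply (1-3) at $l=\lambda^j$ with $N=(\log\log l)^2/10$. The bounds are summable in $j$. A large $t\in[\lambda^j,\lambda^{j+1}]$ lies between $\rho(\lambda^{j-1})$ and $\rho(\lambda^{j+2})$, and $L$ increases with time. Letting $\epsilon\downarrow0$ and $\lambda\downarrow1$ gives (i). The level $s=e^jj^{3/2}$ is reached before $\rho(e^j)$ with probability at most $j^{-3/2}$, which gives (ii). #

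Two consequences will be used. First, $\log T_x\sim\log s(x)$. Second, since $L_t(0)\sim tp(0)$,

$$h_t/h_u\to1\quad\text{if } u\to\infty\text{ and }X\text{ does not visit }0\text{ during }[u,t]. \tag{1-4}$$

**Lemma 1-2** (relative error). *If $0<\delta<1-\alpha$, then a.s. $p_t/p\to1$ uniformly on $|s(x)|\le t^\delta$.*

**Proof.** Choose $\delta'\in(\delta,1-\alpha)$. Within distance $h_0$ of this set we have $|m|\le C\sqrt{\log t}$ and $|s|\le t^{\delta+o(1)}$. There $p$ changes by a factor $t^{o(1)}$ over distance $h_0$, and by a factor $1+o(1)$ over distance $h_{t^{\delta'}}$.

By Lemma 1-1, the times $u\le2t^{\delta'}$ contribute at most $t^{\delta'+o(1)}p(x)=o(b_tp(x))$ to $S_t(x)$. Cut the remaining times into blocks $[u,\lambda u]$ with endpoints $t\lambda^{-i}$. By $B_2$, the contribution of a block lies between the values of $gK_g*(L_{\lambda u}-L_u)(x)$ at $g=h_{\lambda u}$ and $g=h_u$. Each of these equals $(1+o(1))\,g(\lambda-1)u\,p(x)$. Sum over the blocks, use $h_u/h_{\lambda u}\to\lambda^\alpha$, and let $\lambda\downarrow1$. #

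**Corollary 1-1** (trimming). *Almost surely, $\liminf\tau_t\ge\tau$. If $0<\delta<1-\alpha$, and $p_t$ is restricted to the range of $X$ over $[0,t^\delta]$ and normalized, then its relaxation time tends a.s. to $\tau$.*

**Proof.** By Scheffé's lemma, $p_t\to p$ in $L^1$. Both lower bounds follow by testing with functions whose derivative has compact support. Restricting $p$ to an interval cannot increase $\tau$, as one sees by extending $f$ by constants. On the stated range, $p_t/p\to1$ uniformly, by Lemmas 1-1(ii) and 1-2. #

## 2) Convergence in probability of $\tau_t$

Let $\mathcal H_t(a,z)$ be the least constant such that

$$\int f^2S_t\le\mathcal H_t(a,z)\cdot\tfrac12\int f'^2S_t$$

for all Lipschitz $f$ that vanish on $(-\infty,a]$ and are constant on $[z,\infty)$. We allow $z=\infty$. Below, $a$ is so large that $p$ decreases on $[a-h_0,\infty)$.

Given $z_t\to\infty$, let $\mathcal H_t^{\rm mid}$ be the larger of $\mathcal H_t(a,z_t)$ and its analogue on the left. Define $\mathcal H_t^{\rm edge}$ in the same way from $\mathcal H_t(z_t,\infty)$.

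**Lemma 2-1** (splitting). *For fixed $a$, almost surely,*

$$\sqrt{\tau_t}\le(1+o(1))\sqrt{\max(\tau,\mathcal H_t^{\rm edge})}+\sqrt{\mathcal H_t^{\rm mid}}.$$

**Proof.** Put $\mathcal E_t(f)=\frac12\int f'^2p_t$. Write $f-f(0)=f_0+f_1+f_2$, where $f_i(0)=0$ and the derivatives are the restrictions of $f'$ to $[-a,a]$, to the two middle intervals, and to the two edges. The energies add.

By Lemma 1-2, $\|f_0\|_\infty^2\le C_a\mathcal E_t(f_0)$ and $\operatorname{Var}_{p_t}f_0\le(\tau+o(1))\mathcal E_t(f_0)$. The support of $f_2$ has $p_t$-mass $o(1)$, so

$$|\operatorname{Cov}_{p_t}(f_0,f_2)|\le o(1)\,\mathcal E_t(f_0)^{1/2}\big(\mathcal H_t^{\rm edge}\mathcal E_t(f_2)\big)^{1/2}.$$

Hence $\operatorname{Var}_{p_t}(f_0+f_2)\le(1+o(1))\max(\tau,\mathcal H_t^{\rm edge})\,\mathcal E_t(f)$. Add $f_1$ by the triangle inequality. #

Introduce the weighted local time, its tail, and two functionals:

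$$\Lambda_t(x)=\int_0^th_u\,dL_u(x),\qquad M_t(x)=\int_x^\infty\Lambda_t,$$

$$\Phi_t(a,z)=\sup_{a\le x\le z}M_t(x)\int_a^x\frac1{S_t},\qquad \Theta_t(z,g)=\int_{[z,\bar X_t]}\frac{M_t(x)/h_t}{(K_g*L_t)(x)}\,dx .$$

Put $\bar h(a)=h_{T_{a-h_0}}$. This bounds the bandwidth of every kernel in (0-2) that reaches beyond $a$, and $\bar h(a)\to0$ as $a\to\infty$.

**Lemma 2-2** (Hardy bounds). *There are constants $c,C>0$, depending only on $K$, such that*

$$\sqrt{\mathcal H_t(a,z)}\le\sqrt{8\Phi_t(a,z)}+\bar h(a), \tag{2-1}$$

$$\sqrt{\mathcal H_t(z,\infty)}\le\sqrt{2(h_t/g)\,\Theta_t(z,g)}+\bar h(z)\qquad(0<g\le h_t), \tag{2-2}$$

$$\sqrt{\mathcal H_t(z,\infty)}\le\sqrt{C\,\Theta_t(z-h_t,g)}+\bar h(z)\qquad(0\le g\le ch_t). \tag{2-3}$$

**Proof.** The Schwarz inequality and the monotonicity of $K$ give

$$\int(f(y)-f(x))^2K_g(y-x)\,dy\le\tfrac12g^2\int f'(y)^2K_g(y-x)\,dy.$$

Apply this with $x=X_u$ and $g=h_u$, and integrate against $h_u\,du$. If $f$ vanishes on $(-\infty,a]$, we get

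$$\Big(\int f^2S_t\Big)^{1/2}\le\Big(\int f^2\Lambda_t\Big)^{1/2}+\bar h(a)\Big(\tfrac12\int f'^2S_t\Big)^{1/2}.$$

If $f$ is also constant beyond $z$, the weighted Hardy inequality [Muckenhoupt 1972] states that $\int f^2\Lambda_t\le4\Phi_t(a,z)\int f'^2S_t$. This proves (2-1).

If $f$ vanishes on $(-\infty,z]$, then $f(x)^2\le\int f'^2S_t\cdot\int_z^x1/S_t$. Therefore

$$\int f^2\Lambda_t\le\int f'^2S_t\cdot\int_{[z,\bar X_t]}M_t/S_t .$$

Since $S_t\ge gK_g*L_t$ for $g\le h_t$, we obtain (2-2).

For (2-3), choose $c<1/2$ with $K(2c)>0$, and let $\chi$ be the uniform density on $[0,ch_t]$. Then $K_{h_t}\ge cK(2c)\,\chi*K_g$. By Jensen's inequality,

$$\frac{h_t}{S_t(x)}\le C\int\frac{\chi(y)\,dy}{(K_g*L_t)(x-y)}.$$

Conclude using $M_t(x)\le M_t(x-y)$. #

**Theorem 2-1** (convergence in probability). *Under $B_1$–$B_3$, $\tau_t$ is bounded in probability as $t\to\infty$. Moreover:*

*(i) if $c_+=c_-=\infty$, then $\tau_t\to\tau$ in probability;*

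*(ii) otherwise, $\liminf_{t\to\infty}P(\tau_t>y)>0$ for every $y$.*

*Thus $\tau_t$ is consistent if and only if the spectrum of (0-1) is discrete.*

**Proof.** *Weighted local time.* We first show that $\Gamma_t=\sup_{x\ge0}\Lambda_t(x)/(b_tp(x))$ is bounded in probability. By (1-2) and the maximal inequality, $L_{\rho(e^j)}\le e^jY_j\,p$ on $[0,\infty)$, where $P(Y_j>y)\le1/y$. Cut time at the points $\rho(e^j)$. Since $\rho(l)\sim l$, there is an a.s. finite $C'$ such that, for large $t$,

$$\Gamma_t^{1/2}\le C'\sum_{0\le j\le\log t+2}(e^jh_{e^j}/b_t)^{1/2}\,Y_j^{1/2}.$$

The sum has bounded mean, because $EY_j^{1/2}\le2$ and $\alpha<1$.

*Middle interval.* Fix $N$ and define $z_t$ by $s(z_t)=t/N$. Apply (1-3) at $l=t/2$. With probability at least $1-2e^{-cN}-o(1)$, we have $L_t\ge tp/4$ on $[0,z_t]$. Using half of the kernel and the monotonicity of $p$, we then get $S_t\ge cb_tp$ on $[a,z_t]$. By (1-1),

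$$\Phi_t(a,z_t)\le C\,\Gamma_t\sup_{x\ge a}m(x)^{-2}. \tag{2-4}$$

*Edge.* Define $z'$ by $s(z')=t/(2N)$. Since $h_t|m(z_t)|\to0$, eventually $z'\le z_t-h_t$. Except with probability $3N\epsilon$, no excursion with index in $[0,\epsilon t]\cup[(1-\epsilon)t,(1+\epsilon)t]$ reaches $z'$. Outside a further event of probability $o(1)$, we then have

$$L_t=L_{\rho(t)}\quad\text{and}\quad\Lambda_t\le C_\epsilon h_tL_t\qquad\text{on }[z',\infty).$$

Use (1-2) and the monotonicity of $p$, and substitute $r=s(x)/t$. Since $dx\le tp(z')\,dr\le CN|m(z')|^{-1}dr$,

$$\Theta_t(z_t-h_t,0)\le\frac{C_{\epsilon,N}}{m(z')^2}\iint_{0<r<r'<\zeta}\frac{Q(r')}{Q(r)}\,dr\,dr', \tag{2-5}$$

where $\zeta$ is the extinction time of $Q$. Reversed at $\zeta$, the process $Q$ is a squared Bessel process of dimension 4 up to a last passage time [Revuz and Yor 1999, Ch. XI]. So $Q(\zeta-r)=r^{1+o(1)}$ as $r\downarrow0$, and the double integral is a.s. finite. Its law does not depend on $t$.

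Insert (2-4) and (2-5) into Lemmas 2-2 and 2-1. As $N$ and $\epsilon$ are arbitrary, $\tau_t$ is bounded in probability. If $c_\pm=\infty$, then (2-5) tends to 0 in probability, and (2-4) becomes small as $a\to\infty$. With Corollary 1-1 this proves (i).

*Proof of (ii).* Suppose $c_+<\infty$ and put $y_i=s^{-1}(it)$, $1\le i\le7$. By (1-1), the differences $y_{i+1}-y_i$ have positive finite limits, and $tp\asymp1$ on $[y_1,y_7]$. The excursions with index in $[t/2,3t/4]$ have total local time $tp(x)Q^*(s(x)/t)$, where $Q^*$ solves the equation in (1-2) starting from $1/4$. Consider the two independent events:

- no excursion with index in $[0,t/2]\cup[3t/4,2t]$ reaches $y_1$;
- $Q^*\le\delta$ on $[2,5]$, and $Q^*\ge1$ on $[6,7]$.

The first has probability $e^{-7/8}$. The second has a probability that does not depend on $t$ and is positive, by the support theorem.

On their intersection, outside an event of probability $o(1)$, only times $u\ge t/3$ contribute to $S_t$ beyond $y_2$. Hence $S_t\le C\delta h_t$ on $[y_3,y_4]$, while $\int_{y_4}^\infty S_t\ge ch_t$. Take $f$ rising linearly from 0 to 1 on $[y_3,y_4]$ and constant on either side. This gives $\tau_t\ge c/\delta$, and $\delta$ is arbitrary. #

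## 3) The resistance of a Brownian crossing

Let $\beta$ be a planar Brownian motion from 0. Put $Z_r=|\beta_r|^2$ for $r\ge0$, and $Z_r=0$ for $r<0$. The first Ray–Knight theorem says that a Brownian motion started at $a$ and stopped at $a'>a$ has local time distributed as $Z_r$ at the levels $a'-r$, $0\le r\le a'-a$.

We need the tail of the resistance $\int dr/(K_g*Z)$. It turns out to be close to the clock of the "big windings" of $\beta$. The skew product treatment of that clock is classical; see [Pitman and Yor 1986], [Bélisle 1989] and [Shi 1998].

As $D\to\infty$, we call a probability *negligible* if it is $O(D^{-q})$ for every $q$.

**Lemma 3-1** (one crossing). *Let $g=e^{-D}$, and fix $q\ge1$, $\xi>0$ and $\eta>0$. As $D\to\infty$,*

$$\Big\|\int_0^D\frac{dr}{K_g*Z}\Big\|_q\le C_qD^2, \tag{3-1}$$

$$P\Big(\int_{1/D}^D\frac{dr}{K_g*Z}\ge\xi D^2\log D\Big)\le D^{-1-\pi^2\xi/2+o(1)}, \tag{3-2}$$

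$$P\Big(\int_\eta^{2\eta}\frac{1_{\{Z>g\}}}{Z}\,dr\ge\xi D^2\log D\Big)\ge D^{-1-\pi^2\xi/2-o(1)}. \tag{3-3}$$

**Proof.** We first show that

$$\Big\|\int_0^D\Big|\frac1{K_g*Z}-\frac{1_{\{Z>g\}}}Z\Big|\,dr\Big\|_q\le C_qD. \tag{3-4}$$

By scaling, take $g=1$ and integrate up to $De^D$. Let $\Delta_j$ be the contribution of $[j,j+1]$. Fix $r$ in this interval and condition on the past at time $(j-1)^+$, when $\beta=w$.

We have $(K*Z)(r)\ge c\int_r^{r+c}Z$. By Anderson's inequality, this integral is stochastically larger than $\int_0^cZ$. The latter has Laplace transform $1/\cosh(c\sqrt{2\lambda})$, so all its negative moments are finite. Also $|\beta|\ge|w|/2$ up to time $j+2$, except with probability $Ce^{-c|w|^2}$. Hence $1/(K*Z)(r)$ and $1/(1+Z_r)$ have conditional $L^q$ norms at most $C_q(1+|w|)^{-2}$.

The conditional norm of $1+Z_r-(K*Z)(r)$ is at most $C_q(1+|w|)$. Furthermore, $|(1+Z)^{-1}-1_{\{Z>1\}}/Z|\le2(1+Z)^{-2}$. By Hölder's inequality, $\Delta_j$ has conditional $L^q$ norm at most $C_q(1+|w|)^{-3}$.

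This function of $w$ is bounded and integrable on the plane. With $\mathcal F$ the filtration of $\beta$, it follows that

$$E[\Delta_j^k\mid\mathcal F_{i+2}]\le C_k/(j-i)\qquad(j\ge i+3,\ k\ge1).$$

The variable $\Delta_i$ is $\mathcal F_{i+2}$-measurable. Within each residue class of $j$ modulo 3, expand the $q$-th power of $\sum\Delta_j$, with $q$ an integer, and condition successively. Each distinct index contributes a factor at most $C_qD$. This proves (3-4).

From any starting point, $E\min(1,1/Z_r)\le C\log(2+r)/(1+r)$. The same successive conditioning bounds the $L^q$ norm of $\int_0^{De^D}\min(1,1/Z)\,dr$ by $C_qD^2$. With (3-4) this gives (3-1).

Next let $B$ be a linear Brownian motion from $u>0$, and let $U$ be the time it spends below a level $\ell$ before hitting 0. By reflection, $U$ has the law of the exit time from $(0,2\ell)$, starting at $u\wedge\ell$. The sine series gives

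$$P(U>r)\asymp\frac{u\wedge\ell}{\ell}\exp\Big(-\frac{\pi^2r}{8\ell^2}\Big),\qquad r\ge C\ell^2. \tag{3-5}$$

For $R>0$, the process $\log(R/|\beta|)$ is a linear Brownian motion run with the clock $\int dr/Z$. So the integral of $1_{\{Z>g\}}/Z$, up to the exit from the disc of radius $R$, is such a variable $U$, with $\ell=D/2+\log R$.

For (3-2), take $R=D$ and start at time $1/D$. An exit before time $D$ has negligible probability, and $E\log^+(D/|\beta_{1/D}|)=O(\log D)$. The integral in (3-4) exceeds $D^2$ with negligible probability. Now (3-5) gives the claim.

For (3-3), take $R=1/\log D$ and start at time $\eta$. With probability at least $cR^2$ we have $|\beta_\eta|\le R/e$, that is, $u\ge1$. The exit then takes longer than $\eta$ with probability at most $Ce^{-c\eta/R^2}$, which is negligible. Apply (3-5) again. #

**Lemma 3-2** (two crossings). *If $Z'$ is an independent copy of $Z$, then $U=\int_{1/2}^{5/2}dr/(Z'_r+Z_{3-r})$ has moments of all orders.*

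**Proof.** On $[1/2,5/2]$, the process $Y_r=(\beta'_r,\beta_{3-r})$ is a four-dimensional Brownian motion plus a drift bounded by $2|Y_r|$. Itô's formula gives

$$\log|Y_{5/2}|-\log|Y_{1/2}|=B_U+U+O(1),$$

where $B$ is a linear Brownian motion and the last term is bounded by a constant. The left side has all moments. Finally, $P(B_{u'}\le-u'/2\text{ for some }u'\ge u)\le Ce^{-cu}$. #

To transfer these lemmas to $X$, start the process at $a$, and let $P^\circ$ be its law when the drift is switched off above $a$. Under $P^\circ$, the local times above $a$ obey the Brownian Ray–Knight theorem. Let $T$ be a stopping time, finite under both laws, with $X_T\ge a$. The Girsanov and Itô–Tanaka formulas give, on the past of $T$,

$$\frac{dP}{dP^\circ}=\exp\Big(\int_a^{X_T}m-\tfrac12m(a)L_T(a)-\int_a^\infty\mu\,L_T\Big),\qquad \mu=\tfrac12(m^2+m'). \tag{3-6}$$

Here $\mu$ is the potential (2-6) of [Banon 1976].

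## 4) Almost sure behaviour of $\tau_t$

Define $x_n$ by $s(x_n)=e^n$, and put $v_n=|m(x_n)|$. By (1-1), $v_n\le C\sqrt n$.

We say that we use *edge units* when lengths, bandwidths and local times are multiplied by $v_n$, and times by $v_n^2$. The drift is then divided by $v_n$ and $\mu$ by $v_n^2$. Resistances $\int dx/(K_g*L)$ are unchanged, and $\Theta_t$ is multiplied by $v_n^2$. On bounded neighbourhoods of $x_n$, the drift becomes $-1+o(1)$ and $\mu$ is bounded.

**Lemma 4-1** (false traps occur). *Let $d$ be regularly varying with index $\nu\in(0,1)$, and suppose $\liminf\log(1/h_t)/d(\log t)\ge1$. Then almost surely*

$$\limsup_{t\to\infty}\tau_t\ge\frac{2(1-\nu)^2}{\pi^2}\liminf_{n\to\infty}\Big(\frac{d(n)\log n}{v_n}\Big)^2.$$

**Proof.** Choose $y>0$ and $\epsilon\in(0,1)$ with $\nu(1+\epsilon)(1+\pi y)<1$. A small $\eta>0$ and a large integer $k$ will be chosen depending on $\epsilon$. For $n$ a multiple of $k$, put

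$$D=(1-\epsilon)d(n),\qquad g^*=e^{-(1+\epsilon/2)D},\qquad V=\pi y\log D.$$

Since $\log T_{x_n-h_0}\sim n$, a.s. $v_n\bar h(x_n)\le g^*$ for large $n$.

Work in edge units and write $a$ for the level $x_n$. Let $Z_r=L_{T_{a+3\eta}}(a+3\eta-r)$ for $0\le r\le3\eta$. Let $F_n$ be the event that the following three conditions hold.

(a) $\int_\eta^{2\eta}1_{\{Z>e^{-D}\}}Z^{-1}dr\ge(y/\pi)D^2\log D$, and $\sqrt Z$ varies by at most $e^{-D/2}/D$ on each interval of length $g^*$.

(b) $X$ does not visit 0 between $T_a$ and $T_{a+3\eta}$.

(c) After $T_{a+3\eta}$, $X$ stays in $(a+5\eta/2,\,a+k/3)$ for a time $V$.

The level $x_{n+k}$ lies at $a+k/2+o(1)$. By the strong Markov property, the events $F_n$ with $n$ large are independent.

Under $P^\circ$, the continuity requirement in (a) fails with negligible probability, by a Gaussian tail bound. So (3-3) gives $P^\circ(\mathrm a)\ge D^{-1-\pi y/2-o(1)}$.

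Excursions from $a$ that reach 0 have rate $1+o(1)$ per unit of local time, by (1-1). They are independent of the excursions above $a$. Together with (3-6), this gives

$$P(\mathrm{a,b})=E^\circ[\Psi;\mathrm a],\qquad\text{where }\Psi\ge\exp(-C-C\max Z).$$

For small $\eta$, $E^\circ\Psi^{-1/\epsilon}$ is bounded. Hölder's inequality then yields $P(\mathrm{a,b})\ge cP^\circ(\mathrm a)^{1+\epsilon}$.

With drift $-1$, survival in a fixed strip of width $w$ has exponential rate $\frac12+\frac{\pi^2}{2w^2}$. Changing the drift by $o(1)$ changes the logarithm of the survival probability by $o(V)$, by Girsanov's theorem and Hölder's inequality. For large $k$, condition (c) therefore has conditional probability at least $e^{-(1+\epsilon)V/2}$. Altogether,

$$P(F_n)\ge D^{-(1+\epsilon)(1+\pi y)-o(1)}.$$

Since $D=n^{\nu+o(1)}$, the series diverges. Hence a.s. infinitely many $F_n$ occur.

On $F_n$, let $t$ be the end of stage (c), let $I=[a+\eta,a+2\eta]$, and return to the original units. Only times in $[T_a,T_{a+3\eta}]$ contribute to $S_t$ on $I$. Thus $S_t\le gK_g*L_{T_{a+3\eta}}$ on $I$, with $g=h_{T_a}$. By (1-4), $g\sim h_t$. Condition (a) now gives

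$$J:=\int_I\frac1{S_t}\ge(1-o(1))\frac{yD^2\log D}{\pi h_t}.$$

By (c), the integral of $S_t$ to the right of $I$ is at least $h_tV/v_n^2$. The $p_t$-mass to the left of $I$ tends to 1. Testing with $f'=1_I/S_t$ yields

$$\tau_t\ge(2-o(1))\,J\,h_tV/v_n^2\ge(2-o(1))\,(yD\log D/v_n)^2.$$

Use $\log D\sim\nu\log n$. Then let $\epsilon\downarrow0$ and $\pi y\uparrow(1-\nu)/\nu$. #

**Theorem 4-1** (failure of almost sure convergence). *Assume $B_1$–$B_3$ and*

$$\log(1/h_t)\log\log t/\sqrt{\log t}\to\infty,$$

*as is the case whenever $\alpha>0$. Then $\limsup\tau_t=\infty$ almost surely.*

**Proof.** In Lemma 4-1, take $d(n)=A\sqrt n/\log n$ with $A$ arbitrarily large, and use $v_n\le C\sqrt n$. #

To find the exact threshold we add one assumption.

$B_4$: $m(x)\sim-\theta\operatorname{sgn}(x)|x|^\gamma$ as $|x|\to\infty$, where $\theta>0$ and $0<\gamma\le1$.

Then $\log s(x)\sim2\theta x^{1+\gamma}/(1+\gamma)$, and hence $v_n\sim v_*n^\nu$. Here and below,

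$$\nu=\frac\gamma{1+\gamma},\qquad v_*=\theta\Big(\frac{1+\gamma}{2\theta}\Big)^\nu,\qquad C_*=\frac2{\pi^2(1+\gamma)^2v_*^2}. \tag{4-1}$$

In the next two lemmas we assume $B_4$ and $\alpha=0$, and we write $n=\lfloor\log t\rfloor$. Define

$$s(z_n)=e^n/(\log n)^3,\qquad I_n=[z_n-2/v_n,\ s^{-1}(n^3e^n)].$$

The interval $I_n$ has length $O(\log n/v_n)$, and $|m|\sim v_n$ on it. By Lemma 1-1, a.s. it contains $\bar X_t$ for large $t$.

**Lemma 4-2** (the middle interval). *Almost surely, $\Lambda_t\le n^{o(1)}h_t/v_n$ on $I_n$, and*

$$\lim_{a\to\infty}\limsup_{t\to\infty}\Phi_t(a,z_n)=0.$$

**Proof.** Put $t^*=t^*(x)=s(x)(\log\log s(x))^3$. For large $x$, Lemma 1-1(i) and monotonicity in time give

$$L_u(x)\le2(u+t^*)\,p(x)\,1_{\{u\ge T_x\}}\qquad\text{for all }u.$$

Since $h$ is nonincreasing, it follows that

$$\Lambda_t(x)\le2p(x)\,(b_t+t^*h_{T_x}).$$

By Lemma 1-1(ii), $t^*/T_x\le x^C$. Since $h$ is slowly varying, $h_{T_x}\le x^{o(1)}h_{t^*}$.

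On $I_n$ we have $c\le t^*/t\le n^4$ and $pt^*\le n^{o(1)}/v_n$. This gives the first claim. For $x\le z_n$ we have $t^*\le t$, so $\Lambda_t(x)\le x^{o(1)}b_tp(x)$. Also $S_t\ge cb_tp$ on $[a,z_n]$, by Lemma 1-1(i). With (1-1),

$$\Phi_t(a,z_n)\le\sup_{x\ge a}x^{-2\gamma+o(1)}+n^{o(1)}v_n^{-2}.\qquad\#$$

**Lemma 4-3** (the edge). *Let $g_n$ be a deterministic sequence with $\log(1/g_n)\sim\kappa n^\nu/\log n$, where $0<\kappa<\infty$. Then almost surely*

$$\limsup_{t\to\infty}2\,\Theta_t(z_n-1/v_n,\,g_n)\le C_*\kappa^2.$$

**Proof.** Use edge units, and write $g=v_ng_n=e^{-D}$. Then $D\log D\sim\kappa\nu n^\nu$ and $n=D^{1+1/\gamma+o(1)}$. Fix $y>1/(\pi\gamma)$. By (4-1), it suffices to show that, in these units, a.s.

$$\Theta_t\le(1+o(1))(yD\log D)^2. \tag{4-2}$$

By Lemma 4-2, both $\Lambda_t/h_t$ and $M_t/h_t$ are at most $D^{o(1)}$ on $I_n$.

Take a small $\epsilon>0$ and put $\eta=D^{-\epsilon}$. For a level $a$ within distance 1 of $I_n$, let $T_a^*$ be the first return to $a-\eta$ after $T_{a+2\eta}$. Put $V_a=T_a^*-T_{a+2\eta}$. Above $a-\eta$ we have $\mu\ge(1-\epsilon)/2$ for large $n$. Apply (3-6), at level $a-\eta$, to the path between $T_{a-\eta}$ and $T_a^*$:

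$$dP/dP^\circ\le\exp\big(L_{T_a^*}(a-\eta)-(1-\epsilon)V_a/2\big).$$

Under $P^\circ$, this local time is exponential with mean $6\eta\to0$. By Hölder's inequality, every event $F$ determined by this piece of path satisfies

$$E\big[e^{(1-\epsilon)V_a/2};F\big]\le2P^\circ(F)^{1-\epsilon}. \tag{4-3}$$

We claim that a.s. the following three properties hold for all large $n$.

(P1) For every $r=2^{-j}\eta$, $j\ge0$, and every $x'\in r\mathbb Z\cap I_n$,

$$\int_{x'-2\eta}^{x'}\frac{dx}{K_g*L_{T_{x'}}}\le r^{-1/2}D^2.$$

(P2) For every $a\in\eta\mathbb Z\cap I_n$,

$$\int_a^{a+\eta}\frac{dx}{K_g*L_{T_a^*}}\le D.$$

(P3) For all $a,a'\in\eta\mathbb Z\cap I_n$ with $a'\ge a+2\eta$ and $T_{a'}<T_a^*$,

$$(V_a+1)R_{a,a'}\le(yD\log D)^2,\qquad\text{where }R_{a,a'}=\int_a^{a'-\eta}\frac{dx}{K_g*L_{T_{a'}}}.$$

By (3-1) and (4-3), one instance of (P1) fails with probability $O(r^q)$ for every $q$. There are $O(r^{-1}\log n)$ instances at scale $r\le D^{-\epsilon}$, so the total is negligible.

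By Jensen's inequality, the integral in (P2) is at most $\int_{a-\eta/2}^{a+3\eta/2}dx/L_{T_a^*}$. Under $P^\circ$, this local time is the sum of those of an upcrossing and an independent downcrossing. By scaling, Lemma 3-2 and (4-3), property (P2) fails with negligible probability.

For (P3), fix $\xi>0$ and $w\ge0$. By (3-2) and (4-3),

$$P\big(T_{a'}<T_a^*,\ R_{a,a'}\ge\xi D^2\log D,\ V_a+1\ge w\log D\big)\le D^{-(1-\epsilon)(1+\pi^2\xi/2+w/2)+o(1)}.$$

Also $P(V_a+1\ge w\log D)\le CD^{-(1-\epsilon)w/2}$. We must cover the region $\xi w\ge y^2$, on which $\pi^2\xi/2+w/2\ge\pi y$. Treat the part $w\ge2(1+\pi y)$ by the second bound, and the part $\xi\ge2y/\pi$ by the first bound with $w=0$. Cover the bounded remainder by finitely many quadrants whose corners satisfy $\xi>0$ and $\pi^2\xi/2+w/2\ge\pi y-\epsilon$.

There are $D^{2\epsilon+o(1)}$ pairs $(a,a')$. So (P3) fails with probability at most

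$$D^{2\epsilon-(1-\epsilon)(1+\pi y-\epsilon)+o(1)}.$$

Since $\pi y>1/\gamma$, this is summable in $n$ for small $\epsilon$. The claim follows from the Borel–Cantelli lemma.

Now fix a large $t$, and choose $a'\in\eta\mathbb Z$ with $a'\le\bar X_t<a'+\eta$. We cover the range of integration of $\Theta_t$ by three parts.

*The top part, $[\bar X_t-2\eta,\bar X_t]$.* On $[\bar X_t-2r,\bar X_t-r]$ we have $M_t/h_t\le rD^{o(1)}$. Apply (P1) at the point $x'\in r\mathbb Z\cap(\bar X_t-r,\bar X_t]$, noting that $T_{x'}\le t$. Summing over $r$, the contribution is at most $\eta^{1/2}D^{2+o(1)}=o(D^2)$.

*Cells crossed twice.* Among the grid cells $[a,a+\eta]$ in $I_n$ below $a'-\eta$, select the lowest one with $T_a^*>t$, if there is one. Property (P2) applies to all lower cells, and to all cells if none is selected. These contribute at most $D^{1+\epsilon+o(1)}=o(D^2)$.

*The rest, $[a,a'-\eta]$, where $[a,a+\eta]$ is the selected cell.* Here $T_{a'}\le t<T_a^*$. All time spent above $a+2\eta$ lies in $[T_{a+2\eta},t]$. This period has length at most $V_a$ and contains no visit to 0. By (1-4),

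$$M_t(a)/h_t\le\eta D^{o(1)}+(1+o(1))V_a.$$

So the contribution is at most $(1+o(1))(V_a+1)R_{a,a'}$, and (P3) gives (4-2). #

**Theorem 4-2** (exact almost sure limits). *Assume $B_1$–$B_4$, let $\nu$ and $C_*$ be given by (4-1), and suppose that*

$$\kappa=\lim_{t\to\infty}\frac{\log(1/h_t)\,\log\log t}{(\log t)^\nu}$$

*exists in $[0,\infty]$. Then almost surely*

$$\liminf_{t\to\infty}\tau_t=\tau,\qquad\limsup_{t\to\infty}\tau_t=\max(\tau,\,C_*\kappa^2).$$

**Proof.** Theorem 2-1(i) gives a.s. convergence to $\tau$ along a subsequence. With Corollary 1-1, this identifies the lower limit. Lemma 4-1, with $d(n)=\kappa'n^\nu/\log n$ for any $0<\kappa'<\kappa$, gives $\limsup\tau_t\ge C_*\kappa^2$.

It remains to prove the upper bound when $\kappa<\infty$, in which case $\alpha=0$. Apply Lemma 2-1 with cut points $z_n$. By (2-1) and Lemma 4-2, the middle term vanishes as $t\to\infty$ and then $a\to\infty$.

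If $\kappa>0$, take $g_n=h_{e^{n+1}}$, so that $g_n\le h_t$ and $g_n\sim h_t$. Then (2-2) and Lemma 4-3 give $\limsup\mathcal H_t^{\rm edge}\le C_*\kappa^2$.

If $\kappa=0$, take $g_n=\exp(-\kappa'n^\nu/\log n)$ with $\kappa'>0$. Eventually $g_n\le ch_t$ and $h_t\le1/v_n$. Then (2-3) and Lemma 4-3 give $\limsup\mathcal H_t^{\rm edge}\le C\kappa'^2$. Let $\kappa'\downarrow0$. #

**Corollary 4-1** (Ornstein–Uhlenbeck process). *Let $m(x)=-\theta x$ with $\theta>0$. Assume $B_2$ and $B_3$, with $h_t=\exp(-\kappa\sqrt{\log t}/\log\log t)$ for large $t$, where $\kappa>0$. Then almost surely*

$$\liminf_{t\to\infty}\frac1{\tau_t}=\theta\min\Big(1,\frac{2\pi^2}{\kappa^2}\Big).$$

*The identified gap converges almost surely if and only if $\kappa\le\pi\sqrt2$.*

**Proof.** Here $\tau=1/\theta$, $\nu=1/2$, $v_*=\sqrt\theta$ and $C_*=1/(2\pi^2\theta)$. #

**Remark 4-1.** This threshold depends neither on $\theta$ nor on the kernel. The bandwidths of Corollary 4-1, and the bandwidths $(1+t)^{-\alpha}$ with $0<\alpha<1/3$, all satisfy the conditions under which Banon proves pointwise consistency of the drift estimate.

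## 5) Conclusion

Table 5-1 collects the results, all of which assume $B_1$–$B_3$.

**Table 5-1** (behaviour of the identified relaxation time)

| Further assumptions | Conclusion | Result |
|---|---|---|
| none | $\tau_t$ is bounded in probability | Th. 2-1 |
| discrete spectrum | $\tau_t\to\tau$ in probability | Th. 2-1 |
| spectrum not discrete | $\tau_t$ is inconsistent | Th. 2-1 |
| $\alpha>0$ | $\limsup\tau_t=\infty$ a.s. | Th. 4-1 |
| $B_4$, and $\kappa$ exists | $\limsup\tau_t=\max(\tau,C_*\kappa^2)$ a.s. | Th. 4-2 |
| model restricted to the range at time $t^\delta$, $0<\delta<1-\alpha$ | a.s. convergence to $\tau$ | Cor. 1-1 |

The last line shows that both failures come from the extremes of the path and can be removed by trimming. We have not determined whether $\tau_t$ has a limit law when the spectrum is not discrete. Nor have we treated a variable noise coefficient or kernels of unbounded support.
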